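\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A short proof of Riccati solvability for zero-sum stochastic linear quadratic games with regime switching under uniform convexity-concavity}
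\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
This paper concerns finite-horizon zero-sum stochastic linear quadratic games whose matrix coefficients are bounded deterministic functions of time and of a finite-state Markov chain. Wu, Li and Zhang proved that, under the uniform convexity-concavity condition, the constrained coupled differential Riccati equations (CDREs) of such a game have a global solution, so that the game is open-loop and closed-loop solvable. We give a short direct proof under the same assumptions. A one-parameter correction makes the control weight in the equations invertible for every value of the unknown. A single inequality then shows both that the corrected equations do not blow up and that the correction vanishes. The proof needs no one-player Riccati theory, comparison theorem or dimension extension.

\section{Introduction}
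\subsection{Notation and formulation of the game}
Fix $T>0$. A complete probability space $(\Omega,\mathcal F,\PP)$ carries a scalar Brownian motion $W$ and an independent Markov chain $\alpha$ on $\cS=\{1,\dots,L\}$, with bounded deterministic generator $[\pi_{ij}(t)]$. They generate the augmented filtration $\mathbb F$. To treat all initial regimes on one space, we give each of them positive probability and write $\E_i=\E[\,\cdot\mid\alpha(0)=i]$. The symbol $|\cdot|$ stands for the Euclidean norm of a vector or the operator norm of a matrix, $\mathbb S^n$ for the symmetric $n\times n$ matrices, and $L^2_{\mathbb F}(0,T;\R^n)$ for the square-integrable progressively measurable processes. For a symmetric matrix function, $F\gg0$ means that $F\ge aI$ a.e.\ for some $a>0$, and $F\ll0$ means $-F\gg0$.

Player $k\in\{1,2\}$ chooses $u_k\in\cU_k=L^2_{\mathbb F}(0,T;\R^{m_k})$. We regard $u=(u_1,u_2)\in\cU=\cU_1\times\cU_2$ as a column of length $m=m_1+m_2$, and split all vectors and matrices accordingly. The state and the performance functional are
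\begin{equation}\label{state}
dX=(AX+Bu+b)\,dt+(CX+Du+\sigma)\,dW,\qquad X(0)=x\in\R^n,
\end{equation}
\begin{equation}\label{cost}
\begin{aligned}
J(x,i;u)=\E_i\Big\{&\int_0^T\big[\ip{QX}{X}+2\ip{SX}{u}+\ip{Ru}{u}+2\ip{q}{X}+2\ip{\rho}{u}\big]dt\\
&+\ip{G(\alpha(T))X(T)+2g}{X(T)}\Big\}.
\end{aligned}
\end{equation}
Along a trajectory, matrix functions are always evaluated at $(t,\alpha(t))$. The following assumptions are in force throughout.

\smallskip\noindent\textbf{(A1)} The maps $A,C:[0,T]\times\cS\to\R^{n\times n}$ and $B,D:[0,T]\times\cS\to\R^{n\times m}$ are bounded and measurable, and $b,\sigma\in L^2_{\mathbb F}(0,T;\R^n)$.

\smallskip\noindent\textbf{(A2)} The maps $Q,S,R$ from $[0,T]\times\cS$ to $\mathbb S^n,\R^{m\times n},\mathbb S^m$, respectively, are bounded and measurable. Also $G(i)\in\mathbb S^n$, $q\in L^2_{\mathbb F}(0,T;\R^n)$, $\rho\in\cU$, and $g\in L^2(\Omega,\mathcal F_T;\R^n)$.

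\smallskip\noindent Essentially bounded coefficients are covered by choosing bounded representatives. Player 1 minimizes $J$ and Player 2 maximizes it.

\smallskip\noindent\textbf{Problem (M-ZLQ).} Given $(x,i)$, find an \emph{open-loop saddle point}, that is, a control $u^*\in\cU$ with
\[
J(x,i;u_1^*,u_2)\le J(x,i;u^*)\le J(x,i;u_1,u_2^*),\qquad\forall (u_1,u_2)\in\cU.
\]

Let $J^0$ be the functional of the homogeneous game, in which $b,\sigma,q,\rho,g$ vanish. The uniform convexity-concavity condition reads as follows.

\smallskip\noindent\textbf{Condition (UCC).} For some $\lambda>0$, all $i\in\cS$ and all $(u_1,u_2)\in\cU$,
\[
J^0(0,i;u_1,0)\ge\lambda\,\E_i\int_0^T|u_1|^2dt,\qquad
J^0(0,i;0,u_2)\le-\lambda\,\E_i\int_0^T|u_2|^2dt.
\]

For $P=(P(1),\dots,P(L))\in(\mathbb S^n)^L$, with coefficients evaluated at $(t,i)$, put
\begin{align*}
\cM(t;P,i)&=P(i)A+A^\top P(i)+C^\top P(i)C+Q+\textstyle\sum_{j}\pi_{ij}(t)P(j),\\
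\cL(t;P,i)&=P(i)B+C^\top P(i)D+S^\top=(\cL_1,\cL_2),\\
\cN(t;P,i)&=R+D^\top P(i)D=\begin{pmatrix}\cN_{11}&\cN_{12}\\ \cN_{21}&\cN_{22}\end{pmatrix}.
\end{align*}
The constrained CDREs of the game are
\begin{equation}\label{cdre}
\left\{\begin{aligned}
&\dot P(t,i)+\cM(t;P,i)-\cL(t;P,i)\cN(t;P,i)^{-1}\cL(t;P,i)^\top=0,\\
&\cN_{11}(\cdot;P,i)\gg0,\qquad \cN_{22}(\cdot;P,i)\ll0,\\
&P(T,i)=G(i),\qquad i\in\cS.
\end{aligned}\right.
\end{equation}
Solutions are absolutely continuous and satisfy the differential equation a.e.

\subsection{Earlier work and contributions}
Saddle points of stochastic linear quadratic games were characterized by Mou and Yong \cite{MY} and by Sun and Yong \cite{SY}. The Riccati equation was solved under special assumptions on the coefficients by Yu \cite{Yu} and, with regime switching, by Moon \cite{Moon}. For a single regime, Sun \cite[Theorem 4.3]{Sun} showed that (UCC) suffices; see also Sun, Wang and Wu \cite{SWW} for uniqueness. Wu, Li and Zhang \cite[Theorem 5.1 and Corollary 5.1]{WLZ} obtained the result that we reprove: under (A1), (A2) and (UCC), the system \eqref{cdre} is solvable on $[0,T]$, and the game has a closed-loop equilibrium whose outcome is an open-loop saddle point. For random coefficients and a scalar state, related equations are solved in \cite{ZX,TLX} under explicit conditions on the data.

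The proofs in \cite{Sun,WLZ} follow one plan. They first solve the Riccati equations of the two control problems in which one player is idle. This step invokes the existence theorem of Sun, Li and Yong \cite{SLY}, or its regime-switching version by Zhang, Li and Xiong \cite{ZLX}, which rests on the convergence of a sequence of Lyapunov equations. A comparison theorem then traps the unknown between the two solutions, local existence is proved near the trapped region, and the solution is continued. In \cite{WLZ} the system is also embedded in one equation of order $nL$.

The contributions of this paper are the following.

(i) Under (A1), (A2) and (UCC) we solve \eqref{cdre} directly (Theorem \ref{main}). We add to $\cN$ the least nonnegative multiple of $\operatorname{diag}(I,-I)$ that enforces the sign constraints with margin $\lambda/2$. The corrected equation is an unconstrained, locally Lipschitz ODE. Inequality \eqref{key}, tested with two controls, shows that its solution is bounded and that the margin is in fact at least $\lambda$. Hence nothing was added. The one-player existence theorem, the comparison theorem and the embedding are all dispensed with.

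(ii) The same argument gives uniqueness and the bounds $\cN_{11}\ge\lambda I$, $\cN_{22}\le-\lambda I$ with the constant of (UCC). For bounded coefficients, the one-player existence theorem comes out as a special case (Remark \ref{oneplayer}).

Several ingredients are borrowed. Bounding the cost from below, and extracting pointwise positivity from controls supported on short intervals, are steps in \cite{SLY}, where they are applied to Lyapunov equations. Continuation based on such estimates is familiar from the stochastic bounded real lemma of Hinrichsen and Pritchard \cite{HP}. Truncating a Riccati equation and removing the truncation afterwards is a common device; see, for example, \cite{HZ,ZX}. The block inequality in Lemma \ref{matrix} is the one used in \cite[Lemma 4.6]{Sun}, and we prove it by the usual monotonicity pairing for saddle problems, which also appears in \cite{TLX}. What is new, to our knowledge, is the choice of a correction that lets both estimates be applied to the game equation itself.

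Section \ref{sec2} collects standard tools and two elementary lemmas. Section \ref{sec3} passes from \eqref{cdre} to saddle points by the classical completion of squares. The necessary and sufficient conditions of \cite[Theorems 3.1 and 4.1]{WLZ} are neither needed nor reproved. Section \ref{sec4} contains the existence proof, which depends only on Section \ref{sec2}, and Section \ref{sec5} gives an example.

\section{Preliminaries}\label{sec2}
Let $\Sigma=\operatorname{diag}(I_{m_1},-I_{m_2})$. For $N\in\mathbb S^m$ the off-diagonal blocks cancel in
\begin{equation}\label{pairing}
\ip{Nu}{\Sigma u}=\ip{N_{11}u_1}{u_1}-\ip{N_{22}u_2}{u_2}.
\end{equation}
Define the \emph{margin} of $N$ by $\gamma(N)=\min_{|u|=1}\ip{Nu}{\Sigma u}$. The function $\gamma$ is $1$-Lipschitz, and for $a\in\R$,
\begin{equation}\label{gamma}
\gamma(N+a\Sigma)=\gamma(N)+a,\qquad
\gamma(N)\ge a\iff N_{11}\ge aI\ \text{ and }\ N_{22}\le-aI.
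\end{equation}

\begin{lemma}\label{matrix}
If $\gamma(N)>0$, then $N$ is invertible, $|N^{-1}|\le1/\gamma(N)$, and
\[
\ip{N^{-1}y}{y}\le\ip{N_{11}^{-1}y_1}{y_1},\qquad\forall y=(y_1,y_2)\in\R^m.
\]
\end{lemma}
\begin{proof}
The first two claims follow from $\gamma(N)|u|^2\le|Nu||u|$. For $u=N^{-1}y$, identity \eqref{pairing} and $N_{22}\le0$ give
\[
\ip{y}{u}=2\ip{y_1}{u_1}-\ip{Nu}{\Sigma u}\le2\ip{y_1}{u_1}-\ip{N_{11}u_1}{u_1}\le\ip{N_{11}^{-1}y_1}{y_1}.\qedhere
\]
\end{proof}

We next restart the homogeneous game at a time $t<T$. Let $\kappa$ bound the rates $|\pi_{ii}|$. A chain started at $i$ stays there up to time $t$ with probability at least $e^{-\kappa t}$. We may therefore define $\PP_{t,i}=\PP(\,\cdot\mid\alpha(0)=\alpha(t)=i)$, with expectation $\E_{t,i}$, and we have
\begin{equation}\label{jump}
\PP_{t,i}(\alpha(s)\ne i)\le\kappa(s-t),\qquad s\ge t.
\end{equation}
For $u\in\cU$, let $X$ solve $dX=(AX+Bu)ds+(CX+Du)dW$ on $[t,T]$ with $X(t)=x$. Set $\|u\|_{t,i}^2=\E_{t,i}\int_t^T|u|^2ds$ and
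\[
J^0_t(x,i;u)=\E_{t,i}\Big\{\int_t^T\big[\ip{QX}{X}+2\ip{SX}{u}+\ip{Ru}{u}\big]ds+\ip{G(\alpha(T))X(T)}{X(T)}\Big\}.
\]
The conditioning event lies in $\mathcal F_t$, so the usual estimate for linear SDEs applies:
\begin{equation}\label{sde}
\E_{t,i}\sup_{t\le s\le T}|X(s)|^2\le c_0\big(|x|^2+\|u\|_{t,i}^2\big).
\end{equation}
Here $c_0$ depends only on $T$ and on bounds for $A,B,C,D$. If the functions $P(\cdot,j):[t,T]\to\mathbb S^n$ are Lipschitz and $P(T,j)=G(j)$ for all $j$, It\^o's formula for $\ip{P(s,\alpha(s))X(s)}{X(s)}$ gives
\begin{equation}\label{ito}
J^0_t(x,i;u)=\ip{P(t,i)x}{x}+\E_{t,i}\int_t^T\big[\ip{(\dot P+\cM)X}{X}+2\ip{\cL^\top X}{u}+\ip{\cN u}{u}\big]ds.
\end{equation}
The stochastic integrals have mean zero by \eqref{sde}, the Burkholder--Davis--Gundy inequality and the boundedness of the rates.

\begin{lemma}\label{lower}
Under (UCC) there is a constant $c$ such that, for all $t\in[0,T)$, $x\in\R^n$, $i\in\cS$ and $u_1\in\cU_1$,
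\[
J^0_t(0,i;u_1,0)\ge\lambda\|u_1\|_{t,i}^2,\qquad J^0_t(x,i;u_1,0)\ge-c|x|^2.
\]
\end{lemma}
\begin{proof}
Let $X$ be the state with $X(t)=0$ and control $(u_1,0)$, and let $\chi(s)=\mathbf 1_{\{s\ge t\}}\mathbf 1_{\{\alpha(t)=i\}}$. Started from $0$ at time $0$, the control $(\chi u_1,0)$ produces the state $\chi X$. Apply (UCC) to this control and divide by $\PP(\alpha(t)=i\mid\alpha(0)=i)$ to get the first inequality.

For general $x$, the state is the sum of the responses to $x$ and to $u_1$. Expanding the cost and using \eqref{sde} and the first inequality, we find a constant $c_1$, independent of $t,x,i,u_1$, with
\[
J^0_t(x,i;u_1,0)\ge\lambda\|u_1\|_{t,i}^2-2c_1|x|\,\|u_1\|_{t,i}-c_1|x|^2\ge-(c_1+c_1^2/\lambda)|x|^2.\qedhere
\]
\end{proof}

\section{Open-loop and closed-loop solvabilities}\label{sec3}
\begin{definition}
A pair $(\Theta,\nu)$, with $\Theta(\cdot,i)\in L^2(0,T;\R^{m\times n})$ for each $i$ and $\nu\in\cU$, is a \emph{closed-loop equilibrium} if, for all $(x,i)$ and all $(u_1,u_2)\in\cU$,
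\[
J(x,i;\Theta_1X+\nu_1,u_2)\le J(x,i;\Theta X+\nu)\le J(x,i;u_1,\Theta_2X+\nu_2).
\]
In each of the three terms, $X$ solves \eqref{state} with the controls shown there. The control in the middle term is the \emph{outcome} of $(\Theta,\nu)$ at $(x,i)$.
\end{definition}

Suppose that $P$ solves \eqref{cdre}. By Lemma \ref{matrix}, $\cN^{-1}$ is essentially bounded, and hence so is $\dot P$. Let $\widetilde N_j$ be the compensated number of jumps of $\alpha$ into $j$, and consider the linear backward SDE
\begin{equation}\label{bsde}
\left\{\begin{aligned}
&d\eta=-\big[A^\top\eta+C^\top(\zeta+P\sigma)+Pb+q-\cL\cN^{-1}\widetilde\rho\,\big]dt+\zeta\,dW+\textstyle\sum_jz_j\,d\widetilde N_j,\\
&\eta(T)=g,\qquad\text{where }\ \widetilde\rho=B^\top\eta+D^\top(\zeta+P\sigma)+\rho.
\end{aligned}\right.
\end{equation}
We use the standard fact that a backward SDE with a uniformly Lipschitz driver and square-integrable data has a unique solution for which $\E\sup_t|\eta(t)|^2<\infty$ and the martingale terms are square integrable. See \cite[Section 5]{EPQ}, and \cite{Elliott} for the representation of the martingale orthogonal to $W$ through the $\widetilde N_j$. Define
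\begin{equation}\label{feedback}
\widehat\Theta=-\cN^{-1}\cL^\top,\qquad\widehat\nu=-\cN^{-1}\widetilde\rho,
\end{equation}
\begin{equation}\label{value}
\begin{aligned}
V(x,i)={}&\ip{P(0,i)x}{x}+2\E_i\ip{\eta(0)}{x}\\
&+\E_i\int_0^T\big[\ip{P\sigma}{\sigma}+2\ip{\eta}{b}+2\ip{\zeta}{\sigma}-\ip{\cN^{-1}\widetilde\rho}{\widetilde\rho}\big]dt.
\end{aligned}
\end{equation}
Then $\widehat\Theta$ is essentially bounded and $\widehat\nu\in\cU$.

\begin{theorem}\label{verify}
Assume (A1) and (A2), and let $P$ solve \eqref{cdre} on $[0,T]$. Then $(\widehat\Theta,\widehat\nu)$ is a closed-loop equilibrium with value $V$. If (UCC) also holds, its outcome $u^*$ at $(x,i)$ is an open-loop saddle point, unique up to $dt\otimes d\PP_{0,i}$-null sets.
\end{theorem}
\begin{proof}
Let $u\in\cU$ and let $X$ solve \eqref{state}. Apply It\^o's formula to $\ip{PX+2\eta}{X}$. The martingale terms again have mean zero, and we obtain
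\begin{align*}
J(x,i;u)=V(x,i)+\E_i\int_0^T\big[&\ip{(\dot P+\cM)X}{X}+2\ip{\cL\cN^{-1}\widetilde\rho}{X}+\ip{\cN^{-1}\widetilde\rho}{\widetilde\rho}\\
&+2\ip{\cL^\top X+\widetilde\rho}{u}+\ip{\cN u}{u}\big]dt.
\end{align*}
Since $\dot P+\cM=\cL\cN^{-1}\cL^\top$, this is
\begin{equation}\label{square}
J(x,i;u)=V(x,i)+\E_i\int_0^T\ip{\cN w}{w}\,dt,\qquad w=u-\widehat\Theta X-\widehat\nu.
\end{equation}
In particular $J(x,i;u^*)=V(x,i)$. If Player 2 uses the feedback \eqref{feedback}, then $w_2=0$ and the integrand is $\ip{\cN_{11}w_1}{w_1}\ge0$. If Player 1 does, it is $\ip{\cN_{22}w_2}{w_2}\le0$. This proves the first assertion.

The map $u\mapsto w$ is affine and vanishes at $u^*$. So for $v\in\cU$, \eqref{square} shows that $J(x,i;u^*+\varepsilon v)-V(x,i)$ is a constant multiple of $\varepsilon^2$. By \eqref{cost}, the coefficient of $\varepsilon^2$ is $J^0(0,i;v)$. Thus $J(x,i;u^*+v)=V(x,i)+J^0(0,i;v)$, and (UCC) yields, for every $u\in\cU$,
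\[
J(x,i;u_1^*,u_2)+\lambda\|u_2-u_2^*\|_{0,i}^2\le V(x,i)\le J(x,i;u_1,u_2^*)-\lambda\|u_1-u_1^*\|_{0,i}^2.
\]
Hence $u^*$ is a saddle point. Any saddle point $u$ satisfies $J(x,i;u_1,u_2^*)\le J(x,i;u_1^*,u_2)$, so the last display forces $u=u^*$.
\end{proof}

\section{Solvability of the CDREs}\label{sec4}
For $\delta>0$ define the corrected weight
\begin{equation}\label{correction}
\cN^\delta=\cN+\big(\delta-\gamma(\cN)\big)^+\,\Sigma.
\end{equation}
By \eqref{gamma}, for every $(t,P,i)$,
\begin{equation}\label{margin}
\gamma(\cN^\delta)=\max\{\gamma(\cN),\delta\},\qquad\cN^\delta_{11}\ge\cN_{11},\qquad\cN^\delta_{22}\le\cN_{22}.
\end{equation}
We study the unconstrained system
\begin{equation}\label{modified}
\dot P+\cM-\cL(\cN^\delta)^{-1}\cL^\top=0,\qquad P(T,i)=G(i),\quad i\in\cS.
\end{equation}

\begin{proposition}\label{prop}
Assume (A1), (A2) and (UCC), and let $\delta>0$. Then \eqref{modified} has a unique solution on $[0,T]$, and $\gamma(\cN^\delta(t;P,i))\ge\lambda$ for a.e.\ $t$ and every $i$.
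\end{proposition}
\begin{proof}
The matrix $\cN^\delta$ is Lipschitz in $P$, and $|(\cN^\delta)^{-1}|\le1/\delta$ by Lemma \ref{matrix}. Hence its inverse is Lipschitz in $P$ too. As $\cM$ and $\cL$ are affine in $P$, the vector field of \eqref{modified} is bounded and Lipschitz on bounded subsets of $(\mathbb S^n)^L$, uniformly in $t$. It is also measurable in $t$. The Picard--Lindel\"of theorem in integral form gives a unique maximal solution $P$, locally Lipschitz in time, on an interval $\mathcal I\subseteq[0,T]$ ending at $T$. Moreover, $\mathcal I=[0,T]$ if $P$ is bounded.

Exchanging the players and changing the signs of $Q,S,R,G,P$ preserves (UCC) and $\gamma(\cN)$. Up to the order of the blocks, it changes the signs of $\cM$, $\cL$ and $\cN^\delta$, so it also preserves \eqref{modified}. We therefore need only prove the estimates for Player 1.

\emph{Step 1: the basic inequality.} Fix $t\in\mathcal I$ with $t<T$. The gain $K=-(\cN^\delta_{11})^{-1}\cL_1^\top$ is bounded on $[t,T]\times\cS$. By \eqref{modified}, Lemma \ref{matrix} and \eqref{margin},
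\[
\dot P+\cM=\cL(\cN^\delta)^{-1}\cL^\top\le K^\top\cN^\delta_{11}K,\qquad\cL_1^\top=-\cN^\delta_{11}K,\qquad\cN_{11}\le\cN^\delta_{11}.
\]
Insert these relations in \eqref{ito} with $u_2=0$. For all $x$, $i$ and $u_1$ we get
\begin{equation}\label{key}
J^0_t(x,i;u_1,0)\le\ip{P(t,i)x}{x}+\E_{t,i}\int_t^T\ip{\cN^\delta_{11}(u_1-KX)}{u_1-KX}\,ds.
\end{equation}
For any $v\in\cU_1$, the feedback $u_1=KX+v$ leads to a linear SDE with bounded coefficients on $[t,T]$, so it is an admissible choice in \eqref{key}.

\emph{Step 2: global existence.} Take $u_1=KX$. The integral in \eqref{key} vanishes, and Lemma \ref{lower} gives $P(t,i)\ge-cI$, with $c$ independent of $t$ and $i$. By symmetry $P$ is also bounded above. Hence $\mathcal I=[0,T]$.

\emph{Step 3: the margin.} Take $x=0$ and $u_1=KX+\xi\mathbf 1_{[t,t+h]}$, where $\xi\in\R^{m_1}$ is a unit vector and $0<h<T-t$. Lemma \ref{lower} and \eqref{key} give
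\[
\lambda\,\E_{t,i}\int_t^{t+h}|KX+\xi|^2ds\le\E_{t,i}\int_t^{t+h}\ip{\cN^\delta_{11}(s;P,\alpha(s))\xi}{\xi}\,ds.
\]
Estimate \eqref{sde}, applied with $A+B_1K$ and $C+D_1K$ in place of $A$ and $C$, shows that $\E_{t,i}\sup_s|X(s)|^2=O(h)$. The left side is therefore $\lambda h+O(h^{3/2})$. By \eqref{jump}, replacing $\alpha(s)$ with $i$ changes the right side by $O(h^2)$. Thus
\[
\lambda\le\frac1h\int_t^{t+h}\ip{\cN^\delta_{11}(s;P,i)\xi}{\xi}\,ds+O(h^{1/2}).
\]
Letting $h\downarrow0$, we obtain $\cN^\delta_{11}(t;P,i)\ge\lambda I$ at every Lebesgue point $t<T$ of this matrix function. By symmetry $\cN^\delta_{22}\le-\lambda I$ a.e., and \eqref{gamma} finishes the proof.
\end{proof}

\begin{theorem}\label{main}
Assume (A1), (A2) and (UCC). Then the constrained CDREs \eqref{cdre} have a unique solution on $[0,T]$. It satisfies
\[
\cN_{11}(t;P,i)\ge\lambda I,\qquad\cN_{22}(t;P,i)\le-\lambda I,\qquad\text{a.e. }t\in[0,T],\quad i\in\cS.
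\]
\end{theorem}
\begin{proof}
Let $P$ solve \eqref{modified} with $\delta=\lambda/2$. Proposition \ref{prop} and \eqref{margin} give $\max\{\gamma(\cN),\lambda/2\}\ge\lambda$ a.e. Hence $\gamma(\cN)\ge\lambda$ and $\cN^\delta=\cN$ a.e., so $P$ solves \eqref{cdre} with the stated bounds.

Given two solutions of \eqref{cdre}, choose $\delta>0$ so small that both satisfy $\gamma(\cN)\ge\delta$ a.e.\ in every regime. Both then solve \eqref{modified}, so they coincide.
\end{proof}

Theorems \ref{verify} and \ref{main} together solve the game.

\begin{corollary}\label{game}
Under (A1), (A2) and (UCC), Problem (M-ZLQ) has the closed-loop equilibrium \eqref{feedback}, with value \eqref{value}. For each $(x,i)$ its unique open-loop saddle point is
\[
u^*(t)=\widehat\Theta(t,\alpha(t))X^*(t)+\widehat\nu(t),
\]
where $X^*$ solves \eqref{state} under this feedback.
\end{corollary}

\begin{remark}\label{oneplayer}
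Consider a control problem for Player 1 alone, with bounded matrix coefficients, that satisfies the first inequality of (UCC). Add a second player for whom $B_2,D_2,S_2,R_{12}$ vanish and $R_{22}=-\lambda I$. Then (UCC) holds, and \eqref{cdre} reduces to the Riccati system of the control problem. So, for bounded coefficients, Theorem \ref{main} contains the result of \cite{SLY,ZLX} that uniform convexity implies the existence of a solution with $R_{11}+D_1^\top PD_1\gg0$.
\end{remark}

\section{An example}\label{sec5}
In this example both control weights have the unfavourable sign, and the bound of Theorem \ref{main} is sharp. Let $\cS=\{1,2\}$, $\pi_{12}=\pi_{21}=1$, $n=2$ and $m_1=m_2=1$. For a constant $\sigma\in\R^2$, consider
\[
dX=(u+\sigma)\,dW,\qquad
J(x,i;u)=\E_i\Big\{\int_0^T(u_2^2-u_1^2)\,dt+2\alpha(T)\ip{\Sigma X(T)}{X(T)}\Big\}.
\]
Here $R=-\Sigma$ and $\cL=0$. The CDREs are solved by
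\[
P(t,i)=p(t,i)\Sigma,\qquad p(t,i)=3+(-1)^ie^{-2(T-t)},
\]
with $\cN=(p-1)\Sigma$. By \eqref{ito},
\[
J^0(0,i;u)=\E_i\int_0^T\big(p(t,\alpha(t))-1\big)(u_1^2-u_2^2)\,dt,
\]
so (UCC) holds with $\lambda=1$. The margin $\gamma(\cN(t;P,1))=p(t,1)-1$ tends to $1$ as $t\uparrow T$, so the bound $\lambda$ in Theorem \ref{main} cannot be raised. Finally, \eqref{bsde} has the zero solution, and Corollary \ref{game} gives the saddle point
\[
u^*(t)=-\frac{p(t,\alpha(t))}{p(t,\alpha(t))-1}\,\sigma.
\]

\end{document}
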